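\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\iSL}{\mathsf{iSL}}
\newcommand{\iGL}{\mathsf{iGL}}
\newcommand{\KS}{\mathsf{KS}}
\newcommand{\GLS}{\mathsf{GLS}}
\newcommand{\GiSL}{\mathsf{G4iSLt}}
\newcommand{\Vars}{\mathrm{Vars}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\To}{\Rightarrow}
\newcommand{\Ep}{\mathsf{E}_p}
\newcommand{\Ap}{\mathsf{A}_p}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Uniform interpolation for modal logics K, GL, and iSL by recursion on types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform interpolation by recursion on types}
\institute{}
\maketitle

\begin{abstract}
A logic with uniform interpolation can express its own propositional
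quantifiers. F\'er\'ee, van der Giessen, van Gool and Shillito computed these
quantifiers for three modal logics by following terminating proof search. We
give short pen-and-paper proofs of their theorems, by a recursion on sets of
subformulas, for: (1)~the modal logic K, where the argument is a variant of a
known one; (2)~G\"odel-L\"ob logic GL, where no fixed point equivalence is
needed; and (3)~intuitionistic strong L\"ob logic iSL, where two recursive
equations and one product model suffice. We rely only on completeness for
finite Kripke models and, for the statements about sequents, on soundness and
completeness of the calculi. For an input with $n$ subformulas, the
interpolants have $2^{O(n)}$ distinct subformulas. The argument also proves
uniform interpolation for intuitionistic G\"odel-L\"ob logic iGL, with $\Box$
as its only modality.
\end{abstract}

\section{Introduction}

Uniform interpolation allows one to remove a variable $p$ from a formula $\phi$
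without losing information about the other variables. It asks for a strongest
$p$-free consequence of $\phi$, written $\exists p\phi$, and for a weakest
$p$-free formula that implies $\phi$, written $\forall p\phi$.

Pitts~\cite{Pit92} discovered this property in intuitionistic propositional
logic $\IL$. It also holds in the modal logic $\K$ and in the provability logic
$\GL$~\cite{Sha93,Vis96,GZ02}. F\'er\'ee, van der Giessen, van Gool and
Shillito~\cite{FGGS24} gave mechanised proofs for $\K$ and $\GL$, building on
work of B\'ilkov\'a~\cite{Bil07,Bil22}, and established the property for
intuitionistic strong L\"ob logic $\iSL$. A second proof for $\iSL$ is due to
Visser and Litak~\cite{VL24}.

These proofs are of two kinds. The syntactic ones define the interpolants along
a terminating proof search and verify them by induction on derivations. For
$\iSL$, the definition in~\cite{FGGS24} has twenty-six clauses, and the proof
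needs a multiset ordering and several admissibility lemmas. For $\GL$, it needs
a fixed point equivalence and careful control of contraction. The semantic
proofs~\cite{Vis96,GZ02,GR18,VL24} take, in effect, the conjunction of all
$p$-free consequences of $\phi$ up to some depth. The work then lies in showing
that this depth suffices, by amalgamating two models that are bisimilar up to a
bounded depth while keeping track of how much depth is left.

In this article, we reprove the three theorems of~\cite{FGGS24} with neither
proof search nor bounded bisimulations. A \emph{type} is a set of subformulas
of $\phi$ that respects the connectives locally. For each type $t$ we write
down $p$-free formulas which say that the current world can be given type $t$.
Every world passes this test for its actual type. Conversely, in any model, the
pairs $(w,t)$ that pass the test form a model under the componentwise
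relations, and in that model $(w,t)$ has type $t$. Uniform interpolation
follows at once. Section~\ref{sec:K} illustrates the method on $\K$, and
Section~\ref{sec:GL} treats $\GL$. The main case, $\iSL$, is in
Section~\ref{sec:iSL}, which can be read directly after
Section~\ref{sec:prelim}. Section~\ref{sec:more} draws two further
consequences: an exponential bound on the interpolants, and uniform
interpolation for $\iGL$, which is left open in~\cite{FGGS24}. Our interpolants
are computable, but our proofs have not been mechanised.

Several ingredients come from earlier work. Pairing worlds with sets of
subformulas, and exploiting the fact that these sets can grow only finitely
often, is central to Visser's proofs~\cite{Vis96}; these and their extension
in~\cite{VL24} are the closest to ours. Our intuitionistic formulas are
modelled on those by which de Jongh~\cite{dJ68} describes the points of finite
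Kripke models. For $\K$ we use formulas in the style of Fine's normal
forms~\cite{Fin75}, and the argument is essentially the known one by normal
forms or automata~\cite{DH00,BCI25}. The truncation that we use for $\GL$ is
analogous to B\'ilkov\'a's~\cite{Bil22}. What we add is to index such formulas
by types instead of points, so that they define both the interpolants and the
model that verifies them. This is what makes the amalgamation lemma
unnecessary.

\section{Kripke models and uniform interpolation}\label{sec:prelim}

We use the languages and logics of~\cite{FGGS24}. \emph{Classical} formulas are
built from variables with $\bot$, $\to$ and $\Box$; the other connectives and
$\Diamond$ are the usual abbreviations. \emph{Intuitionistic} formulas also
have $\wedge$ and $\vee$ as primitives, and do not use $\Diamond$. An empty
conjunction is $\top$ and an empty disjunction is $\bot$. We write $\Vars$ for
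the set of variables in a formula or a multiset of formulas.

The logic $\K$ adds the axiom $\Box(p\to q)\to(\Box p\to\Box q)$ to classical
logic, and $\GL$ further adds $\Box(\Box p\to p)\to\Box p$. The logic $\iSL$
adds the first of these axioms and $(\Box p\to p)\to p$ to $\IL$. All three are
closed under modus ponens, necessitation and substitution.

\subsection{Kripke models and sequent calculi}

A \emph{model} consists of a finite non-empty set of worlds, a preorder $\le$,
a relation $R$ such that
\begin{equation}\label{eq:mix}
  w'\le w \mathrel{R} v\le v' \quad\text{implies}\quad w'\mathrel{R}v',
\end{equation}
and a valuation that assigns a $\le$-upward closed set to each variable. We put
$w\Vdash\alpha\to\beta$ if every $v\ge w$ that forces $\alpha$ forces $\beta$,
and $w\Vdash\Box\alpha$ if every $v$ with $wRv$ forces $\alpha$. The other
connectives are evaluated at $w$ itself. Forcing persists along $\le$. A model
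is
\begin{itemize}
\item a \emph{$\K$-model} if $\le$ is the identity;
\item a \emph{$\GL$-model} if $\le$ is the identity and $R$ is transitive and
irreflexive;
\item an \emph{$\iSL$-model} if $R$ is irreflexive and contained in $\le$ (and
hence transitive).
\end{itemize}

We import two standard facts.

\begin{fact}\label{fact:kripke}
For $L\in\{\K,\GL,\iSL\}$, we have $\vdash_L\phi$ if and only if $\phi$ is
forced at every world of every $L$-model.
\end{fact}

See~\cite{CZ97} for $\K$ and $\GL$, and~\cite{AM18,VZ19} for $\iSL$. Some
authors require~\eqref{eq:mix} only for $v=v'$. This makes no difference, since
replacing $R$ by ``$R$ followed by $\le$'' preserves forcing and the other
conditions. In particular it preserves irreflexivity, as $wRv\le w$ would give
$vRv$.

A \emph{sequent} $\Gamma\To\Delta$ consists of two finite multisets of
formulas, with exactly one formula in $\Delta$ in the intuitionistic case. The
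theorems of~\cite{FGGS24} are stated for the sequent calculi $\KS$, $\GLS$ and
$\GiSL$ for $\K$, $\GL$ and $\iSL$, respectively. We do not need their rules,
only their soundness and completeness; see~\cite{Bil07} for $\KS$,
\cite{SV82,GRS21} for $\GLS$, and \cite[Theorem~1 and its proof]{SGGI23} for
$\GiSL$.

\begin{fact}\label{fact:seq}
For $L\in\{\K,\GL,\iSL\}$, the sequent $\Gamma\To\Delta$ is derivable in the
calculus for $L$ if and only if $\vdash_L\bigwedge\Gamma\to\bigvee\Delta$.
\end{fact}

These facts do not by themselves yield uniform interpolation: $\mathsf{S4}$ has
the finite model property and a cut-free calculus, but lacks uniform
interpolation~\cite{GZ95}.

We also record two elementary observations. First, if $R$ is transitive and
irreflexive, then
\begin{equation}\label{eq:lob}
  w\nVdash\Box\alpha \quad\text{implies}\quad
  v\Vdash\Box\alpha \text{ and } v\nVdash\alpha
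  \text{ for some $v$ with } wRv.
\end{equation}
Indeed, take $v$ to be $R$-maximal among the successors of $w$ that refute
$\alpha$. Second, call a map $\pi$ between models a \emph{cover} (relative to
$p$) if it preserves $\le$ and $R$, if $x$ and $\pi(x)$ always force the same
variables other than $p$, and if both relations \emph{lift}: whenever
$\pi(x)\le v$, there is $y$ with $x\le y$ and $\pi(y)=v$, and likewise for $R$.
This is the usual notion of bounded morphism, ignoring $p$. By induction on
formulas, $x$ and $\pi(x)$ then force the same $p$-free formulas.

\subsection{Uniform interpolation}

\begin{definition}\label{def:UI}
A logic $L$ has \emph{uniform interpolation} if to each formula $\phi$ and
variable $p$ one can assign formulas $\exists p\phi$ and $\forall p\phi$ with:
\begin{enumerate}
\item \emph{$p$-freeness:} their variables belong to
$\Vars(\phi)\setminus\{p\}$;
\item \emph{implication:} $\vdash_L\phi\to\exists p\phi$ and
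$\vdash_L\forall p\phi\to\phi$;
\item \emph{uniformity:} for all $p$-free $\psi$, if $\vdash_L\phi\to\psi$ then
$\vdash_L\exists p\phi\to\psi$, and if $\vdash_L\psi\to\phi$ then
$\vdash_L\psi\to\forall p\phi$.
\end{enumerate}
\end{definition}

The version for sequents used in~\cite{FGGS24} is as follows.

\begin{definition}\label{def:SUI}
A sequent calculus has \emph{uniform interpolation} if, for each variable $p$
and sequent $\Gamma\To\Delta$, there are formulas $\Ep(\Gamma)$ and
$\Ap(\Gamma\To\Delta)$ with:
\begin{enumerate}
\item \emph{$p$-freeness:} their variables belong to
$\Vars(\Gamma)\setminus\{p\}$ and to $\Vars(\Gamma,\Delta)\setminus\{p\}$,
respectively;
\item \emph{implication:} $\Gamma\To\Ep(\Gamma)$ and
$\Gamma,\Ap(\Gamma\To\Delta)\To\Delta$ are derivable;
\item \emph{uniformity:} if $\Pi$ and $\Sigma$ are $p$-free and
$\Pi,\Gamma\To\Delta,\Sigma$ is derivable, then so are
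\begin{enumerate}
\item $\Pi,\Ep(\Gamma)\To\Delta,\Sigma$, provided that $\Delta$ is $p$-free,
and
\item $\Pi,\Ep(\Gamma)\To\Ap(\Gamma\To\Delta),\Sigma$.
\end{enumerate}
\end{enumerate}
Here $\Sigma$ is empty in the intuitionistic case.
\end{definition}

\begin{lemma}\label{lem:transfer}
If $L\in\{\K,\GL,\iSL\}$ has uniform interpolation, then so does its sequent
calculus.
\end{lemma}

\begin{proof}
Let $\Ep(\Gamma):=\exists p\bigwedge\Gamma$ and
$\Ap(\Gamma\To\Delta):=\forall p(\bigwedge\Gamma\to\bigvee\Delta)$, and use
Fact~\ref{fact:seq} to read sequents as formulas. The first two properties are
immediate. For~(a), apply uniformity of $\exists p$ with
$\psi=\bigwedge\Pi\to(\bigvee\Delta\vee\bigvee\Sigma)$. For~(b), apply
uniformity of $\forall p$ with $\psi=\bigwedge\Pi\wedge\neg\bigvee\Sigma$.
Since $L$ is classical or $\Sigma$ is empty, this gives~(b) even without
$\Ep(\Gamma)$ on the left.\qed
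\end{proof}

\subsection{Types}

From now on, fix $\phi$ and $p$. Let $S$ be the set of subformulas of $\phi$,
let $n:=|S|$, and let $Q:=\Vars(\phi)\setminus\{p\}$.

\begin{definition}
A \emph{type} is a set $t\subseteq S$ with $\bot\notin t$ that satisfies the
following conditions for the compound formulas in $S$.
\begin{itemize}
\item In the classical case: $(\alpha\to\beta)\in t$ iff $\alpha\notin t$ or
$\beta\in t$.
\item In the intuitionistic case: $(\alpha\wedge\beta)\in t$ iff $\alpha\in t$
and $\beta\in t$; $(\alpha\vee\beta)\in t$ iff $\alpha\in t$ or $\beta\in t$;
and, when $\alpha\in t$, $(\alpha\to\beta)\in t$ iff $\beta\in t$.
\end{itemize}
\end{definition}

The letters $t$ and $u$ always denote types. Every world $w$ has a type, namely
$\tp(w):=\{\gamma\in S\mid w\Vdash\gamma\}$. We do not require that every type
arises in this way.

For each logic we will define formulas $E_t$ and $B_t$ with variables in $Q$.
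We say that $w$ \emph{fits} $t$ if $w\Vdash E_t$ and $w\nVdash B_t$, and we
abbreviate $N_t:=E_t\to B_t$. Thus
\begin{equation}\label{eq:N}
  w\nVdash N_t \quad\text{iff}\quad \text{some $v\ge w$ fits $t$.}
\end{equation}

\begin{lemma}\label{lem:crit}
Let $L\in\{\K,\GL,\iSL\}$. Suppose that, for every world $w$ of an $L$-model
and every type $t$:
\begin{description}
\item[(F1)] $w$ fits $\tp(w)$;
\item[(F2)] if $w\Vdash E_t$, then $w$ fits some $u\supseteq t$;
\item[(F3)] if $w$ fits $t$, then some world of some $L$-model has type $t$ and
forces the same $p$-free formulas as $w$.
\end{description}
Then the following formulas satisfy Definition~\ref{def:UI}:
\[
  \exists p\phi:=\bigvee_{t\,:\,\phi\in t}E_t,
  \qquad\qquad
  \forall p\phi:=\bigwedge_{t\,:\,\phi\notin t}N_t .
\]
\end{lemma}

\begin{proof}
Their variables lie in $Q$. For the rest we use Fact~\ref{fact:kripke}. By
(F1), a world that forces $\phi$ forces $\exists p\phi$, and a world that
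refutes $\phi$ refutes $\forall p\phi$. This is the implication property.

Let $\psi$ be $p$-free. Suppose that $\vdash_L\phi\to\psi$ and
$w\Vdash\exists p\phi$. By (F2), $w$ fits a type containing $\phi$. The world
given by (F3) forces $\phi$, hence $\psi$, and so $w\Vdash\psi$. Next suppose
that $\vdash_L\psi\to\phi$ and $w\nVdash\forall p\phi$. By~\eqref{eq:N}, some
$v\ge w$ fits a type omitting $\phi$. The world given by (F3) refutes $\phi$,
hence $\psi$. So $v\nVdash\psi$, and therefore $w\nVdash\psi$.\qed
\end{proof}

To prove (F3), we will start from a model $M$ and build a model $M^*$ whose
worlds are tuples that begin with a world $w$ of $M$ and a type $t$. The
valuation is always the same: \emph{such a tuple forces $p$ iff $p\in t$, and
forces any other variable iff $w$ does.}

For the two classical logics we take $B_t:=\bot$. Fitting $t$ then just means
forcing $E_t$, and (F2) is trivial. For these logics we also write
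\[
  \lambda_t:=\bigwedge_{q\in Q\cap t}q\;\wedge\bigwedge_{q\in Q\setminus t}\neg q .
\]

\section{Basic modal logic $\K$}\label{sec:K}

We begin with $\K$, where a recursion on modal depth is enough. In this
section, $t\prec u$ means that $\alpha\in u$ whenever $\Box\alpha\in t$.

\begin{definition}\label{def:K}
Let $E_{t,0}:=\top$ and
\[
  E_{t,k+1}:=\lambda_t\;\wedge\;\Box\bigvee_{u\succ t}E_{u,k}\;\wedge
  \bigwedge_{\Box\alpha\in S\setminus t}\Diamond
  \bigvee_{\substack{u\succ t\\ \alpha\notin u}}E_{u,k}.
\]
We put $E_t:=E_{t,n}$.
\end{definition}

\begin{theorem}\label{thm:K}
The logic $\K$ and the calculus $\KS$ have uniform interpolation.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:transfer} and~\ref{lem:crit}, it suffices to check (F1) and
(F3). Since $wRv$ implies $\tp(w)\prec\tp(v)$, induction on $k$ shows that
every world $w$ forces $E_{\tp(w),k}$. This gives (F1).

For (F3), let $M^*$ be the $\K$-model of all triples $(w,t,k)$ with $k\le n$
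and $w\Vdash E_{t,k}$. Its relation consists of the steps
$(w,t,k+1)\,R\,(v,u,k)$ with $wRv$ and $t\prec u$, and the steps
$(w,t,0)\,R\,(v,t,0)$ with $wRv$. The first projection is a cover: $R$ lifts
trivially if $k=0$, and by the $\Box$-conjunct otherwise.

We show by induction on $\gamma\in S$ that $(w,t,k)\Vdash\gamma$ iff
$\gamma\in t$, whenever $k$ exceeds the modal depth of $\gamma$. For variables,
use the valuation and $\lambda_t$. For $\bot$ and $\to$, use that $t$ is a
type. If $\Box\alpha\in t$, then every successor $(v,u,k-1)$ has $\alpha\in u$,
and so forces $\alpha$. If $\Box\alpha\notin t$, then the corresponding
$\Diamond$-conjunct provides a successor with $\alpha\notin u$, which refutes
$\alpha$. As $n$ exceeds the modal depth of $\phi$, the world $(w,t,n)$ has
type $t$.\qed
\end{proof}

\section{Classical provability logic $\GL$}\label{sec:GL}

For $\GL$ we recurse on the \emph{boxed part} $t^\Box$ of a type, that is, the
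set of its members of the form $\Box\alpha$. In this section, $t\prec u$ means
that both $\alpha\in u$ and $\Box\alpha\in u$ whenever $\Box\alpha\in t$. This
relation is transitive and implies $t^\Box\subseteq u^\Box$. When $R$ is
transitive, $wRv$ implies $\tp(w)\prec\tp(v)$.

\subsection{Computing uniform interpolants for $\GL$}

The conjunct $\Box\bigvee_{u\succ t}E_u$ would make the recursion circular,
since $u^\Box$ may equal $t^\Box$. But such a type $u$ has the same
$\Box$-conjunct as $t$, and in a transitive model there is no need to repeat
it.

\begin{definition}\label{def:GL}
Let $E_t:=D_t\wedge C_t$, where
\[
  D_t:=\lambda_t\;\wedge\bigwedge_{\Box\alpha\in S\setminus t}\Diamond
  \bigvee_{\substack{u\succ t\\ \Box\alpha\in u,\ \alpha\notin u}}E_u,
  \qquad\qquad
  C_t:=\Box\bigvee_{u\succ t}E^t_u .
\]
Here $E^t_u$ stands for $D_u$ if $u^\Box=t^\Box$, and for $E_u$ otherwise.
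\end{definition}

This is a downward recursion on boxed parts. The formula $D_t$ refers only to
types with a strictly larger boxed part. So, for a given boxed part, we can
first define all the $D_t$, and then the $C_t$ and $E_t$. Since $C_t$ depends
only on $t^\Box$,
\begin{equation}\label{eq:drop}
  \text{if $v\Vdash C_t$, then}\quad v\Vdash E^t_u \ \text{ iff }\ v\Vdash E_u .
\end{equation}

\subsection{Semantic correctness proof}

\begin{theorem}\label{thm:GL}
The logic $\GL$ and the calculus $\GLS$ have uniform interpolation.
\end{theorem}

\begin{proof}
Again it suffices to check (F1) and (F3). For (F1), fix a boxed part $b$, and
assume (F1) for the worlds whose type has a strictly larger boxed part. Let $w$
be any world whose type $t$ has $t^\Box=b$. If $\Box\alpha\in S\setminus t$,
then \eqref{eq:lob} gives a successor whose type $u\succ t$ contains
$\Box\alpha$ and omits $\alpha$. This successor forces $E_u$ by the induction
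hypothesis. So every such $w$ forces $D_t$. Now let $wRv$ and $u:=\tp(v)$, so
that $u\succ t$. If $u^\Box=b$, then $v\Vdash D_u$ by what we just proved;
otherwise $v\Vdash E_u$ by the induction hypothesis. So $w$ also forces $C_t$.

For (F3), let $M^*$ consist of the pairs $(w,t)$ with $w\Vdash E_t$, where
$(w,t)\,R\,(v,u)$ iff $wRv$ and $t\prec u$. This relation is transitive and
irreflexive, so $M^*$ is a $\GL$-model. Suppose that $(w,t)\in M^*$ and $wRv$.
As $w\Vdash C_t$, we have $v\Vdash E^t_u$ for some $u\succ t$, and also
$v\Vdash C_t$ by transitivity. Hence $(v,u)\in M^*$ by~\eqref{eq:drop}. So the
first projection is a cover.

Finally, $(w,t)\Vdash\gamma$ iff $\gamma\in t$, by induction on $\gamma\in S$.
Variables, $\bot$ and $\to$ are treated as for $\K$. If $\Box\alpha\in t$, then
every successor $(v,u)$ has $\alpha\in u$. If $\Box\alpha\notin t$, then $D_t$
provides a successor $(v,u)$ with $\alpha\notin u$.\qed
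\end{proof}

\section{Intuitionistic strong L\"ob logic $\iSL$}\label{sec:iSL}

We now come to the main case. Types are intuitionistic, models are
$\iSL$-models, and $t\prec u$ means that $t\subseteq u$ and that $\alpha\in u$
whenever $\Box\alpha\in t$. Note that $t\prec t$ is possible, and that
\begin{equation}\label{eq:mixtypes}
  t'\subseteq t\prec u\subseteq u' \quad\text{implies}\quad t'\prec u'.
\end{equation}
In a model, $w\le v$ implies $\tp(w)\subseteq\tp(v)$, and $wRv$ implies
$\tp(w)\prec\tp(v)$.

\subsection{Computing uniform interpolants for $\iSL$}

Read $E_t$ as ``this world can be given a type that includes $t$''. The formula
$B_t$ lists the obstacles to giving it exactly the type $t$: a variable outside
$t$ is true, or an implication or a box outside $t$ has no possible
counterexample. When there is an obstacle, $E_t$ asks for a larger type.

\begin{definition}\label{def:iSL}
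Recall that $N_u$ abbreviates $E_u\to B_u$. Let
\begin{align*}
  B_t&:=\bigvee_{q\in Q\setminus t}q
  \;\vee\bigvee_{\substack{(\alpha\to\beta)\in S\setminus t\\ \alpha\notin t}}\;
        \bigwedge_{\substack{u\supseteq t\\ \alpha\in u,\ \beta\notin u}}N_u
  \;\vee\bigvee_{\Box\alpha\in S\setminus t}\Box
        \bigwedge_{\substack{u\succ t\\ \Box\alpha\in u,\ \alpha\notin u}}N_u,\\[1ex]
  E_t&:=\bigwedge_{q\in Q\cap t}q
  \;\wedge\;\Bigl(B_t\to\bigvee_{u\supsetneq t}E_u\Bigr)
  \;\wedge\;\Box\bigvee_{u\succ t}E_u,
\end{align*}
where the last conjunct of $E_t$ is omitted if $t\prec t$.
\end{definition}

Every type $u$ on a right-hand side strictly includes $t$. In $B_t$ this is
witnessed by $\alpha$ or by $\Box\alpha$, and in the last conjunct of $E_t$ it
holds because $t\not\prec t$. So $B_t$, and then $E_t$, are defined by downward
recursion on $t$.

\subsection{Semantic correctness proof}

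The next three lemmas are the three conditions of Lemma~\ref{lem:crit}.

\begin{lemma}\label{lem:F1}
Every world of type $t$ fits $t$.
\end{lemma}

\begin{proof}
We use downward induction on $t$. We first show that every world $w$ of type
$t$ refutes each disjunct of $B_t$. This is clear for the variables. If
$(\alpha\to\beta)\in S\setminus t$ and $\alpha\notin t$, then some $v\ge w$ has
a type $u\supsetneq t$ that contains $\alpha$ and omits $\beta$. By the
induction hypothesis $v$ fits $u$, so $w\nVdash N_u$. If
$\Box\alpha\in S\setminus t$, then by~\eqref{eq:lob} some $v$ with $wRv$ has a
type $u\succ t$ that contains $\Box\alpha$ and omits $\alpha$. By the induction
hypothesis $v$ fits $u$, so $v\nVdash N_u$. Hence $w\nVdash B_t$.

Next we show that $w$ forces each conjunct of $E_t$. This is clear for the
variables. If $v\ge w$ and $v\Vdash B_t$, then $\tp(v)\ne t$ by the previous
paragraph. So $\tp(v)\supsetneq t$, and $v\Vdash E_{\tp(v)}$ by the induction
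hypothesis. Finally, if $t\not\prec t$ and $wRv$, then $\tp(v)\succ t$, so
again $\tp(v)\supsetneq t$ and $v\Vdash E_{\tp(v)}$.\qed
\end{proof}

\begin{lemma}\label{lem:F2}
If $w\Vdash E_t$, then $w$ fits some $u\supseteq t$.
\end{lemma}

\begin{proof}
Take a maximal $u\supseteq t$ with $w\Vdash E_u$. If $w$ forced $B_u$, the
implication in $E_u$ would contradict maximality.\qed
\end{proof}

\begin{lemma}\label{lem:F3}
Given an $\iSL$-model $M$, let $M^*$ consist of the pairs $(w,t)$ such that $w$
fits $t$, with
\begin{align*}
  (w,t)\le(v,u) &\quad\text{iff}\quad w\le v \text{ and } t\subseteq u,\\
  (w,t)\mathrel{R}(v,u) &\quad\text{iff}\quad w\mathrel{R}v \text{ and } t\prec u.
\end{align*}
Then $M^*$ is an $\iSL$-model, the first projection is a cover, and $(w,t)$ has
type~$t$.
\end{lemma}

\begin{proof}
\emph{Model.} The set $M^*$ is finite, and non-empty by Lemma~\ref{lem:F1}. Its
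valuation is upward closed, its relation $R$ is irreflexive and contained in
$\le$, and \eqref{eq:mix} carries over from $M$ by~\eqref{eq:mixtypes}.

\emph{Cover.} Only lifting needs proof. Let $(w,t)\in M^*$. If $w\le v$, then
$v\Vdash E_t$, so $v$ fits some $u\supseteq t$ by Lemma~\ref{lem:F2}. If $wRv$,
then $v\Vdash E_u$ for some $u\succ t$: when $t\prec t$ we can take $u=t$,
because $w\le v$, and otherwise we use the last conjunct of $E_t$. By
Lemma~\ref{lem:F2}, $v$ fits some $u'\supseteq u$, and $t\prec u'$
by~\eqref{eq:mixtypes}.

\emph{Type.} We show by induction on $\gamma\in S$ that, for all
$(w,t)\in M^*$, we have $(w,t)\Vdash\gamma$ iff $\gamma\in t$. For $p$ this is
the definition of the valuation. For $q\in Q$ it follows from $w\Vdash E_t$ and
$w\nVdash B_t$. For $\bot$, $\wedge$ and $\vee$ it holds because $t$ is a type.
Four cases remain.
\begin{itemize}
\item Let $(\alpha\to\beta)\in t$. Every $(v,u)\ge(w,t)$ has
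$(\alpha\to\beta)\in u$, so $\alpha\in u$ implies $\beta\in u$. Hence
$(w,t)\Vdash\alpha\to\beta$.
\item Let $(\alpha\to\beta)\notin t$. If $\alpha\in t$, then $\beta\notin t$,
and $(w,t)$ itself forces $\alpha$ and refutes $\beta$. If $\alpha\notin t$,
then $w\nVdash B_t$ gives $u\supseteq t$ with $\alpha\in u$, $\beta\notin u$
and $w\nVdash N_u$. By~\eqref{eq:N}, some $v\ge w$ fits $u$. Then
$(v,u)\ge(w,t)$ forces $\alpha$ and refutes $\beta$.
\item Let $\Box\alpha\in t$. Every $R$-successor $(v,u)$ of $(w,t)$ has
$\alpha\in u$. Hence $(w,t)\Vdash\Box\alpha$.
\item Let $\Box\alpha\notin t$. Then $w\nVdash B_t$ gives $v'$ and $u\succ t$
with $wRv'$, $\alpha\notin u$ and $v'\nVdash N_u$. By~\eqref{eq:N}, some
$v\ge v'$ fits $u$, and $wRv$ by~\eqref{eq:mix}. Then $(v,u)$ is an
$R$-successor of $(w,t)$ that refutes $\alpha$.\qed
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:iSL}
The logic $\iSL$ and the calculus $\GiSL$ have uniform interpolation.
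\end{theorem}

\begin{proof}
Lemmas~\ref{lem:F1}, \ref{lem:F2} and~\ref{lem:F3} give (F1), (F2) and (F3).
Apply Lemma~\ref{lem:crit}, and then Lemma~\ref{lem:transfer}.\qed
\end{proof}

\begin{remark}
If $\phi$ contains no $\Box$, then $t\prec t$ for all $t$, and no $\Box$ occurs
in Definition~\ref{def:iSL}. Deleting all mention of $\Box$ and $R$ from this
section leaves a proof of Pitts' theorem for $\IL$.
\end{remark}

\section{Two further consequences}\label{sec:more}

The three theorems of~\cite{FGGS24} are now proved. The results in this section
come from a second look at the same definitions.

\subsection{Size of the interpolants}

\begin{proposition}\label{prop:size}
In each of $\K$, $\GL$ and $\iSL$, if $\phi$ has $n$ subformulas, then the
interpolants constructed above have $2^{O(n)}$ distinct subformulas, and they
can be computed in time $2^{O(n)}$ when common subformulas are shared. Written
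out in full, they have length $2^{O(n^2)}$.
\end{proposition}

\begin{proof}
There are at most $2^n$ types, and both being a type and the relations $\prec$
can be checked in polynomial time. Each of Definitions~\ref{def:K},
\ref{def:GL} and~\ref{def:iSL} introduces $O(n2^n)$ formulas. Each of these is
built from $O(n2^n)$ occurrences of symbols and of previously introduced
formulas. This gives the first two claims. The recursion has depth $O(n)$,
which gives the third.\qed
\end{proof}

For comparison, ten Cate, Kuijer and Wolter~\cite[Section~3]{CKW25} report that
only non-elementary constructions of uniform interpolants were known for $\GL$.
For $\K$, an exponential bound was already known; see~\cite{BCI25}.

\subsection{Intuitionistic provability logic $\iGL$}

The logic $\iGL$ has the modal axioms and rules of $\GL$ over $\IL$, in our
intuitionistic language. It is sound and complete for the (finite) models in
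which $R$ is transitive and irreflexive~\cite{Urs79,Lit14}; the comment after
Fact~\ref{fact:kripke} applies here too. We call these \emph{$\iGL$-models}.
The proof of Lemma~\ref{lem:crit} therefore also works for $\iGL$.

\begin{theorem}\label{thm:iGL}
The logic $\iGL$ has uniform interpolation.
\end{theorem}

\begin{proof}
We use intuitionistic types with the relation $\prec$ of Section~\ref{sec:GL},
which also satisfies~\eqref{eq:mixtypes}. Define $E_t$, $C_t$ and $E^t_u$ as in
Definition~\ref{def:GL}, but with
\[
  D_t:=\bigwedge_{q\in Q\cap t}q\;\wedge\;
  \Bigl(B_t\to\bigvee_{u\supsetneq t}E^t_u\Bigr),
\]
where $B_t$ is as in Definition~\ref{def:iSL} with $E^t_u\to B_u$ in place of
$N_u$. Each type $u$ mentioned in $B_t$ or $D_t$ either has
$u^\Box\supsetneq t^\Box$, or has $u^\Box=t^\Box$ and $u\supsetneq t$. So we can
proceed by downward recursion on boxed parts. For a given boxed part, we first
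define $B_t$ and $D_t$ by downward recursion on $t$, and then define $C_t$ and
$E_t$. Property~\eqref{eq:drop} holds as before.

We prove (F1) by induction in the same order. For each $u$ mentioned in $B_t$
or $D_t$, the induction hypothesis says that worlds of type $u$ force $E^t_u$
and refute $B_u$. So the proof of Lemma~\ref{lem:F1}, without its last
sentence, shows that worlds of type $t$ refute $B_t$ and force $D_t$. Once this
is known for all types with the given boxed part, these worlds force $C_t$ as
in the proof of Theorem~\ref{thm:GL}.

For (F2), take a maximal $u\supseteq t$ with $w\Vdash E_u$. If $w\Vdash B_u$,
then $w\Vdash E^u_{u'}$ for some $u'\supsetneq u$, so $w\Vdash E_{u'}$
by~\eqref{eq:drop}, a contradiction.

For (F3), define $M^*$ as in Lemma~\ref{lem:F3}. It is an $\iGL$-model, since
$\prec$ is transitive and satisfies~\eqref{eq:mixtypes}. Let $(w,t)\in M^*$.
Every $v$ with $w\le v$ or $wRv$ forces $C_t$, so by~\eqref{eq:drop} we may
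read $E^t_u$ as $E_u$ at all these worlds. In particular, if $wRv$, then
$w\Vdash C_t$ gives $v\Vdash E_u$ for some $u\succ t$, so $R$ lifts by (F2)
and~\eqref{eq:mixtypes}. The lifting of $\le$ and the part \emph{Type} in the
proof of Lemma~\ref{lem:F3} do not use ${R}\subseteq{\le}$, and the worlds $v$
found there satisfy $w\le v$ or $wRv$. They therefore apply unchanged.\qed
\end{proof}

\section{Conclusion and future work}

We have obtained explicit uniform interpolants for $\K$, $\GL$ and $\iSL$, and
also for $\iGL$, by one method: express without $p$ that a world fits a type,
and form the model of fitting pairs. In the three provability logics, L\"ob's
axiom enters through~\eqref{eq:lob}, which lets us refute a box at a world
where that box has become true. This is why the recursion stops.

A natural next step is to mechanise these proofs, including
Fact~\ref{fact:kripke}. One could then compare the resulting programs with
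those of~\cite{FGGS24}. Our construction enumerates all types, so proof search
may well give smaller formulas on simple inputs.

\end{document}
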